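# Size-Independent Sample Complexity from the First Few Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study neural networks in which only the first $t$ layers have bounded Frobenius norm, and the rest of the network is an arbitrary Lipschitz function. We determine the Rademacher complexity of this class for every $t$ and every sample size $m$. With unit norms it equals $\max_{k\ge1}k^{-t/2}m^{-1/k}+m^{-1/2}$, up to a universal constant in the first term and logarithmic factors in the second. In particular, $\frac35\log_5 m$ constrained layers suffice for a size-independent rate of $\tilde O(m^{-1/2})$, and the constant $\frac35$ cannot be lowered. The main tool is a peeling argument which loses no factor per layer. It shows that the range of a nonlinear network is essentially no larger than that of a linear network with the same singular values.

## 1 Introduction

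A central goal in the theory of neural networks is to identify the constraints on the weights that ensure generalization, however large the network is. Linear predictors provide the benchmark. If the weights have norm at most $M$ and the inputs have norm at most $B$, the generalization error from $m$ examples is $O(BM/\sqrt m)$ in any dimension.

For depth-$d$ networks with positive-homogeneous activations, Golowich, Rakhlin and Shamir (2018), improving on Neyshabur et al. (2015), proved a bound of

$$O\left(B\prod_{j=1}^d\|W_j\|_F\cdot\sqrt{\frac dm}\right).\tag{1}$$

They also gave a depth-independent version with rate $m^{-1/4}$, and Sellke (2023) reduced the factor $\sqrt d$ when the layers are far from rank one. These bounds pay for the Frobenius norm of every layer. Golowich et al. point out that Frobenius norm $2$ in each layer already costs $2^d$, and they leave the weakening of this assumption to future work. Shamir (2026) recently replaced the product of Frobenius norms by the product of spectral norms, times a polynomial in the stable ranks. That bound has rate $m^{-1/4}$, grows with the depth, and still constrains every layer in Frobenius norm.

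Some constraint beyond the spectral norm is needed, even with one hidden layer (Vardi et al., 2022). Magen and Shamir (2023) showed that it is enough to constrain the first layer, while the remainder may be any Lipschitz function. However, the sample complexity at accuracy $\epsilon$ is then

$$\exp\left(\tilde\Theta\left(B^2M^2/\epsilon^2\right)\right),\tag{2}$$

where $M$ is the Frobenius norm of the first layer times the Lipschitz constant of the remainder.

So constraining one layer gives exponential sample complexity, and constraining all of them gives polynomial sample complexity. How many layers are really needed?

A simple example suggests the answer. Let each of the first $t$ layers equal $I_k/\sqrt k$, which has Frobenius norm $1$, and use no activations. The unit ball is mapped to a $k$-dimensional ball of radius $k^{-t/2}$. Learning Lipschitz functions on that ball incurs an error of order at least $k^{-t/2}m^{-1/k}$. Hence the error of the whole class is at least of order

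$$\chi_t(m):=\max_{k\ge1}\,k^{-t/2}m^{-1/k}.$$

A nonlinear network seems to have much more freedom. It can bend its range between layers, so that different directions are preserved at different locations and scales. We prove that this freedom is worth only a constant factor, whatever the depth. Our contributions are as follows.

- In Sec. 3, we bound the packing numbers of the range of a network in terms of the singular values of its layers, for arbitrary Lipschitz activations. The proof peels the layers off a Gaussian collision probability, and each step holds with constant $1$.

- In Sec. 4, we turn this into a bound on the Rademacher complexity $\mathcal R_m$. Suppose that the first $t$ layers have element-wise Lipschitz activations and Frobenius norms with product at most $M$, and that they are followed by any $1$-Lipschitz function. Our main result is that for all $t$ and $m$,
$$c\left(\chi_t(m)+\frac1{\sqrt m}\right)\ \le\ \frac{\mathcal R_m}{BM}\ \le\ C\left(\chi_t(m)+\frac{\log^{7/2}m}{\sqrt m}\right),\tag{3}$$
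where $c,C$ are universal constants. The sample complexity is therefore $\exp(\Theta(t(BM/\epsilon)^{2/t}))$ until $t$ is logarithmic, at which point it becomes polynomial. Taking $t=\lceil\frac35\log_5m\rceil$, networks of any depth and width satisfy
$$\mathcal R_m\le\tilde O\left(\frac{B\prod_{j\le t}\|W_j\|_F\prod_{j>t}\|W_j\|}{\sqrt m}\right).\tag{4}$$
We also give a version for arbitrary constraints on the singular values.

- In Sec. 5, we prove the lower bound in Eq. (3). It holds for ReLU activations and for every learning algorithm. It shows that Eq. (4) fails by a power of $m$ if $\frac35$ is replaced by any smaller constant.

Sec. 6 contains two further consequences, and the longer proofs are in Sec. 7.

We note two limitations. The logarithmic factor in Eq. (3) is unlikely to be optimal. Also, the lower bound uses the freedom to choose a general Lipschitz function after layer $t$. If that function is restricted further, say to ReLU layers of spectral norm at most $1$, the upper bound remains valid but we do not claim that it is tight.

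## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The singular values of $W$ are $s_1(W)\ge s_2(W)\ge\dots$, padded with zeros. The Schatten $p$-norm is $\|W\|_p$, and $\|W\|_F=\|W\|_2$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants which may change from line to line. We assume $m\ge2$.

**Neural Networks.** Inputs lie in $\mathcal X=\{x:\|x\|\le B\}$, in any finite dimension. A depth-$t$ network is a vector-valued map

$$N(x)=W_t\sigma_{t-1}(W_{t-1}\cdots\sigma_1(W_1x)),$$

where each $\sigma_j$ is $1$-Lipschitz and $\sigma_j(0)=0$. We call $\sigma_j$ element-wise if it acts on each coordinate separately. Different neurons may use different functions. Let $\mathcal N_{t,p}(M)$ be the class of depth-$t$ networks, with any widths and any element-wise activations, such that $\prod_j\|W_j\|_p\le M$.

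A *head* is a real-valued $1$-Lipschitz function $g$ with $g(0)=0$. For a class $\mathcal N$ of networks, $\mathrm{Lip}\circ\mathcal N$ consists of all $g\circ N$ with $g$ a head and $N\in\mathcal N$. Networks with biases are covered up to an additive constant in the predictor, by subtracting from each neuron its value at $x=0$.

For a network $N$, define

$$\lambda_i=\prod_{j=1}^ts_i(W_j),\qquad v_k=(\lambda_1\cdots\lambda_k)^{1/k},\qquad D_N(\delta)=\prod_{i\ge1}\max\left\{1,\frac{\lambda_i}\delta\right\}=\max_{k\ge0}\left(\frac{v_k}\delta\right)^k,$$

where the term $k=0$ equals $1$. By the AM–GM inequality,

$$v_k\le k^{-t/p}\prod_j\|W_j\|_p.\tag{5}$$

Let $P_N(\epsilon)$ be the largest number of points in $N(\mathcal X)$ with pairwise distances at least $\epsilon$.

**Rademacher Complexity.** Given $x_1,\dots,x_m\in\mathcal X$ and a real-valued class $\mathcal H$, let

$$\hat{\mathcal R}_m(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1m\sum_{i=1}^m\varepsilon_ih(x_i),$$

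where the $\varepsilon_i$ are independent random signs. The Gaussian complexity $\hat{\mathcal G}_m$ uses standard Gaussians instead. We write $\mathcal R_m$ for the supremum of $\hat{\mathcal R}_m$ over all samples and input dimensions. For any loss that is $1$-Lipschitz in the real-valued prediction, the expected excess risk of empirical risk minimization is $O(\mathcal R_m)$.

## 3 From Nonlinear to Linear Networks

A linear network whose singular vectors are aligned maps the unit ball to an ellipsoid with semi-axes $\lambda_i$. Up to a constant factor in the scale $\delta$, its covering number is $D_N(\delta)$ (Gordon et al., 1987). We would like the same estimate for nonlinear networks.

One approach, used for attractors of dynamical systems (Douady and Oesterlé, 1980), is to cover the range one layer at a time. Each ball is mapped to an ellipsoid, which is covered by smaller balls. This loses a constant factor per layer, which at depth $\log m$ changes the exponent of $m$. Nor is it enough to bound the singular values of the end-to-end Jacobian, since a $C^1$ map whose derivative has rank at most one everywhere can send a cube onto a square (Kaufman, 1979).

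We therefore measure size in a different way. For a random vector $Z$ with independent copy $Z'$, define the *collision probability*

$$\mathcal C(Z)=\mathbb E\exp\left(-\|Z-Z'\|^2\right).$$

Its reciprocal is a soft count of the distinguishable values of $Z$. Both operations in a layer affect it in a simple way.

**Lemma 1.** *Let $Z$ be a random vector.*

*(a) If $\sigma$ is $1$-Lipschitz, then $\mathcal C(\sigma(Z))\ge\mathcal C(Z)$.*

*(b) For any matrix $W$, $\ \mathcal C(WZ)\ge\mathcal C(Z)/\prod_i\max\{1,s_i(W)\}$.*

*Proof.* Part (a) is immediate. For (b), let $S$ be the symmetric matrix with the eigenvectors of $W^\top W$ and eigenvalues $\max\{1,s_i(W)\}$. Then $\|Wz\|\le\|Sz\|$ for all $z$, so $\mathcal C(WZ)\ge\mathcal C(SZ)$.

Let $\varphi_S$ be the density of the centered Gaussian with covariance $2S^2$. Since $e^{-\|Sz\|^2}=\int e^{\mathrm i\xi^\top z}\varphi_S(\xi)\,d\xi$, we have

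$$\mathcal C(SZ)=\int\left|\mathbb Ee^{\mathrm i\xi^\top Z}\right|^2\varphi_S(\xi)\,d\xi .$$

As $\|S^{-1}\xi\|\le\|\xi\|$, the densities satisfy $\varphi_S(\xi)=\varphi_I(S^{-1}\xi)/\det S\ge\varphi_I(\xi)/\det S$. Hence $\mathcal C(SZ)\ge\mathcal C(Z)/\det S$. ∎

Up to normalization, $-\log\mathcal C(Z)$ is the order-two Rényi entropy of $Z$ plus Gaussian noise. In that form, part (a) is known from work on the Kneser–Poulsen conjecture (Aishwarya et al., 2023), and Mourtada (2023) proves a related monotonicity for the Wills functional. Energy integrals and products of singular values also appear together in fractal geometry (Falconer, 1988).

Since the lemma has no extra constants, it can be iterated any number of times.

**Theorem 1.** *For any network $N$, any random input $X$, and any $\delta,s>0$,*

$$\mathcal C\left(\frac{\sqrt s}{\delta}N(X)\right)\ \ge\ \frac{\mathcal C(\sqrt s\,X)}{D_N(\delta)}.$$

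*Proof.* Let $k$ be the number of indices $i$ with $\lambda_i>\delta$, and use the convention $s_0(W)=\infty$. By continuity, there are positive numbers $\theta_j$ with

$$s_{k+1}(W_j)\le\theta_j\le s_k(W_j),\qquad\prod_j\theta_j=\delta.$$

Multiply the output of layer $j$ by $b_j=\sqrt s/(\theta_1\cdots\theta_j)$. This gives a network which maps $\sqrt sX$ to $\sqrt sN(X)/\delta$. Its matrices are $W_j/\theta_j$, and its activations $y\mapsto b_j\sigma_j(y/b_j)$ are still $1$-Lipschitz. By Lemma 1, this network divides the collision probability by at most

$$\prod_{j=1}^t\prod_{i\le k}\frac{s_i(W_j)}{\theta_j}=\prod_{i\le k}\frac{\lambda_i}\delta=D_N(\delta).\qquad∎$$

If $\|X\|\le1$, then $\mathbb E\|X-X'\|^2\le2$, and Jensen's inequality gives

$$\mathcal C(\sqrt sX)\ge e^{-2s}\tag{6}$$

in every dimension. This yields a packing bound.

**Corollary 1.** *For any network $N$, any $\delta>0$ and any $q\ge1$,*

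$$P_N(2\sqrt q\,B\delta)\le\left(2D_N(\delta)\right)^{1+1/q}.$$

*Proof.* Rescale so that $B=1$, and write $D=D_N(\delta)$. Let $X$ be uniform on $n$ inputs whose outputs are $2\sqrt q\delta$-separated. Theorem 1 and Eq. (6) give

$$\frac1n+e^{-4qs}\ge \frac{e^{-2s}}D.$$

Take $s=\log(2D)/(2q)$. The right side is then $2(2D)^{-1-1/q}$, while $e^{-4qs}=(2D)^{-2}\le(2D)^{-1-1/q}$. The claim follows. ∎

Under Schatten norm constraints, the last layer can be used to remove the parameter $q$.

**Theorem 2.** *Let $p\in[1,2]$, and let $N$ be a depth-$t$ network with $\prod_j\|W_j\|_p\le M$, whose activations need not be element-wise. For all $0<\epsilon\le BM$,*

$$P_N(\epsilon)\le\max_{k\ge1}\left(\frac{CBM}{k^{t/p}\,\epsilon}\right)^k.$$

The linear networks with $W_j\propto I_k$ attain this bound with $C=1$. Thus all the activations together gain at most one constant factor in scale.

## 4 From Packing Numbers to Sample Complexity

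### 4.1 A General Result

For a single fixed network, packing numbers control the complexity of Lipschitz functions on its range (Kolmogorov and Tikhomirov, 1959; Dudley, 1969). Here the network is learned as well, and its output dimension is unlimited.

On a sample of size $m$, however, a random projection to $O(\log m)$ dimensions preserves all distances between the outputs up to a constant factor. Each coordinate of the projection is a real-valued network. So learning $N$ should cost little more than learning real-valued networks of the same depth.

To state this, let $\mathcal N^\circ$ be the class of real-valued networks obtained from members of $\mathcal N$ by replacing $W_t$ with any row vector of norm at most $\|W_t\|_F$.

**Theorem 3.** *Let $\mathcal N$ be a class of depth-$t$ networks whose outputs on $\mathcal X$ have norm at most $R$. Let $a_1\ge a_2\ge\dots\ge0$ with $a_1\ge R$, and set*

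$$\alpha=\max\left\{\frac{a_1}{\sqrt m},\ \sup_{k\ge1}a_km^{-1/k}\right\}.$$

*Suppose that $P_N(\epsilon)\le4\sup_{k\ge1}(a_k/\epsilon)^k$ for all $N\in\mathcal N$ and all $\epsilon\in[\alpha,R]$. Then*

$$\hat{\mathcal R}_m(\mathrm{Lip}\circ\mathcal N)\le C\left(\alpha+\frac{a_1\log m}{\sqrt m}+\log^2(m)\,\hat{\mathcal G}_m(\mathcal N^\circ)\right).$$

Golowich et al. (2018, Theorem 4) treat the case of a one-dimensional output, and suggest in their Sec. 6.2 that higher-dimensional versions could be useful. For linear projections onto a fixed number of dimensions, a similar additive decomposition is due to Niles-Weed and Rigollet (2022).

Combining Theorem 3 with Corollary 1 gives a bound for any class of networks.

**Theorem 4.** *Let $\mathcal N$ be any class of depth-$t$ networks. Let $V_k$ be the supremum of $v_k$ over $\mathcal N$, assume $0<V_1<\infty$, and set $\Psi=\sup_{k\ge1}V_km^{-1/k}$. Then*

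$$\hat{\mathcal R}_m(\mathrm{Lip}\circ\mathcal N)\le CB\Psi\sqrt{\log\frac{eV_1}\Psi}+C\log^2(m)\left(\frac{BV_1}{\sqrt m}+\hat{\mathcal G}_m(\mathcal N^\circ)\right).$$

Up to its logarithmic factor, the first term is the cost of placing a head on a linear network with the same singular values. The activations enter only through real-valued networks of depth $t$.

### 4.2 Applications

Any bound on $\hat{\mathcal G}_m(\mathcal N^\circ)$ that is polynomial in the depth is enough for our purposes. Eq. (1) provides one for positive-homogeneous activations. The next lemma covers all element-wise activations.

**Lemma 2.** *The real-valued networks in $\mathcal N_{t,2}(M)$ have Gaussian complexity at most $CBMt^{3/2}/\sqrt m$.*

We can now state the main result.

**Theorem 5.** *Let $p\in[1,2]$, $t\ge1$ and $m\ge2$, and set $\chi=\max_{k\ge1}k^{-t/p}m^{-1/k}$. Then*

$$cBM\left(\chi+\frac1{\sqrt m}\right)\ \le\ \mathcal R_m\big(\mathrm{Lip}\circ\mathcal N_{t,p}(M)\big)\ \le\ CBM\left(\chi+\frac{\log^{7/2}m}{\sqrt m}\right).$$

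The maximum defining $\chi$ is attained near $k=p\log(m)/t$. This is the effective dimension of the $t$-th layer at sample size $m$. For fixed $t$, the complexity is of exact order $BM(\log m)^{-t/p}$. As $t$ grows, $\chi$ eventually falls below $m^{-1/2}$, and we can locate the transition.

**Corollary 2.** *Let $t^*=\frac35\log_5m$.*

*(a) Let $t=\lceil t^*\rceil$. Consider all real-valued networks, of any depth and width, whose first $t-1$ activations are element-wise and which satisfy*
$$\prod_{j\le t}\|W_j\|_F\prod_{j>t}\|W_j\|\le M.$$
*This class has $\mathcal R_m\le CBM\log^{7/2}(m)/\sqrt m$.*

*(b) If $t\le(1-\eta)t^*$ for some $\eta>0$, then $\mathcal R_m(\mathrm{Lip}\circ\mathcal N_{t,2}(M))\ge cBMm^{-1/2+3\eta/10}$.*

For example, suppose that every layer has spectral norm at most $1$ and Frobenius norm at most $2$. Eq. (1) then grows as $2^d$. Part (a) applies with $M=2^{\lceil t^*\rceil}\le2m^{0.259}$, and gives $O(Bm^{-0.24})$ at every depth.

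We next express Theorem 5 in terms of sample size. Let $m(\epsilon)$ be the smallest sample size from which on $\mathcal R_m(\mathrm{Lip}\circ\mathcal N_{t,2}(M))\le\epsilon$.

**Corollary 3.** *Let $\kappa=BM/\epsilon$ exceed a universal constant. For every $t$,*

$$c\kappa^2+c\max_k\left(\frac{c\kappa}{k^{t/2}}\right)^k\ \le\ m(\epsilon)\ \le\ C\kappa^2\log^7\kappa+\max_k\left(\frac{C\kappa}{k^{t/2}}\right)^k.$$

*In particular, $\log m(\epsilon)=\Theta(t\kappa^{2/t})$ for $1\le t\le\frac12\log\kappa$, with universal constants.*

At $t=1$, this closes the logarithmic gap in the exponent of Eq. (2). A second constrained layer already reduces the exponent from $\kappa^2$ to $\kappa$.

Finally, Theorem 4 can remove the depth from other bounds while keeping their rate. We illustrate this with the bound of Bartlett et al. (2017). Here $\|W^\top\|_{2,1}$ is the sum of the Euclidean norms of the rows of $W$.

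**Corollary 4.** *Consider real-valued networks of depth $d$ and width $h\ge2$, with fixed activations, such that*

$$\|W_j\|\le M(j),\qquad\|W_j\|_F\le M_F(j),\qquad\|W_j^\top\|_{2,1}\le L\|W_j\|,$$

*where $M(j)\le M_F(j)$ and $L\ge1$. Let $Q=\prod_jM_F(j)/M(j)$. This class has*

$$\mathcal R_m\le\frac{BL\prod_jM(j)}{\sqrt m}\cdot\mathrm{polylog}(m,h,Q).$$

In the same setting, the depth-independent rate of Golowich et al. (2018, Corollary 2 with $p=2$) is $m^{-1/8}$.

## 5 A Lower Bound for Singular Value Constraints

The term $\Psi$ in Theorem 4 cannot be avoided by any constraint that depends only on singular values.

**Theorem 6.** *Let $\mathcal N$ consist of all depth-$t$ ReLU networks, of any widths, whose matrices satisfy a given condition on their nonzero singular values. With $V_1$ and $\Psi$ as in Theorem 4,*

$$\mathcal R_m(\mathrm{Lip}\circ\mathcal N)\ge cB\left(\Psi+\frac{V_1}{\sqrt m}\right).$$

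*The same quantity lower bounds the worst-case expected excess risk, under the absolute loss, of any algorithm given $m$ examples. Both statements remain true if the head is one fixed function, depending on $m$ and $\mathcal N$.*

The fixed-head statement builds on an idea of Daniely and Granot (2022) and Magen and Shamir (2023), in which a wide layer encodes the labeling. We note the following.

- The fixed head can serve as the activation of layer $t$. So Corollary 2(b) also applies to the networks of Corollary 2(a), when fewer layers are measured in Frobenius norm.

- Golowich et al. (2018, Remark 1) suggest that Eq. (1) extends to vector-valued networks followed by a Lipschitz function. When the output dimension is unlimited, Eq. (2) rules this out at depth one. Theorems 5 and 6 show that it fails by a power of $m$ up to depth $(1-\eta)t^*$, and holds up to logarithmic factors from depth $t^*$ on.

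- It matters that all examples share one head. If every example has its own Lipschitz loss on the vector output, no nontrivial bound holds at any depth. Indeed, on identical inputs the network can output a basis vector indexed by the whole sign pattern, and the $i$-th loss can read off the $i$-th sign.

## 6 Additional Remarks

### 6.1 Convergence of Learned Representations

Let $\mu$ be a distribution on $\mathcal X$, and let $\mu_m$ be the empirical distribution of $m$ independent draws. Write $N\mu$ for the law of $N(x)$ when $x\sim\mu$. Kantorovich duality and symmetrization give

$$\mathbb E\sup_{N\in\mathcal N}\mathsf W_1(N\mu_m,N\mu)\le2\mathcal R_m(\mathrm{Lip}\circ\mathcal N),$$

where $\mathsf W_1$ is the Wasserstein distance. In dimension $n\ge3$, the inputs themselves may converge as slowly as $m^{-1/n}$ (Dudley, 1969). By Theorem 5, their representations at depth $t\ge t^*$ converge at rate $\tilde O(BM/\sqrt m)$, uniformly over $\mathcal N_{t,2}(M)$. This includes networks trained on the same sample.

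### 6.2 Rank of the Layers

Golowich et al. show that a small norm product forces some layer to be close to rank one. Corollary 1 gives a rank-$k$ counterpart, whose hypothesis involves only finitely many data points.

**Proposition 1.** *Let $N$ be a depth-$t$ network with outputs in $\mathbb R^k$. Suppose that it maps $n\ge7$ points of the unit ball to points at pairwise distances at least $\gamma n^{-1/k}$, where $0<\gamma\le1$, and that $t\le\frac2k\log n$. Set*

$$A=\frac{12\sqrt{\log n}}\gamma,\qquad E=\sum_j\|W_j\|_F^2-kt+2k\log A.$$

*Then*

$$\sum_{j=1}^t\Big(\sum_{i\le k}\big(s_i(W_j)-1\big)^2+\sum_{i>k}s_i(W_j)^2\Big)\le Ck^2E.$$

Fix $k$ and $\gamma$, and suppose that the data can be fitted with weight-decay cost $kt+O(1)$. Then in a minimum-cost fit, all but $O(\log\log n)$ layers are close to rank-$k$ partial isometries. Jacot (2023b) proves such a structure from an assumption on the Jacobian of the fitted function, and one case of our proof uses his computation. Jacot (2023a) uses finite data to rule out fits of rank one.

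## 7 Proofs

Write $\|f\|_m^2=\frac1m\sum_i\|f(x_i)\|^2$, and let $\mathrm{Cov}(\mathcal H,\epsilon)$ be the covering number in this norm. We use the following standard facts. For F2–F4 see Vershynin (2018), and for F5 see Bartlett et al. (2017, Lemma A.5).

- **F1 (McShane).** A real-valued Lipschitz function on a subset of a metric space extends to the whole space with the same constant.
- **F2 (Johnson–Lindenstrauss).** A matrix with $r=\lceil C\log m\rceil$ rows and independent centered Gaussian entries of variance $1/r$ preserves all distances among $m+1$ given points up to a factor of $2$, with probability at least $1/2$.
- **F3 (Sudakov).** $\log\mathrm{Cov}(\mathcal H,\epsilon)\le Cm\,\hat{\mathcal G}_m(\mathcal H)^2/\epsilon^2$.
- **F4 (Sudakov–Fernique).** If centered Gaussian processes satisfy $\mathbb E(X_a-X_b)^2\le\mathbb E(Y_a-Y_b)^2$ for all $a,b$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
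- **F5 (Dudley).** If the functions in $\mathcal H$ are bounded by $R$, then for every $\beta>0$,
$$\hat{\mathcal R}_m(\mathcal H)\le C\beta+\frac C{\sqrt m}\int_\beta^{\max\{\beta,R\}}\sqrt{\log\mathrm{Cov}(\mathcal H,\epsilon)}\,d\epsilon.$$

When the constraint is $\prod_j\|W_j\|_p\le M$, we may assume that $B=M=1$ and $\|W_j\|_p\le1$ for all $j$. To see this, rescale the matrices, and replace each activation and head $\sigma$ by $\sigma(b\,\cdot)/b$ for a suitable $b>0$. This preserves Lipschitz constants and element-wise structure.

### 7.1 Proof of Theorem 2

Let $K=\epsilon^{-p/t}\ge1$, and set

$$\bar D=\max_{k\ge1}\left(\frac{k^{-t/p}}\epsilon\right)^k=\max_{k\ge1}\left(\frac Kk\right)^{kt/p}\ge1.$$

Take $n$ inputs whose outputs are $\epsilon$-separated. Let $z_1,\dots,z_n$ be the corresponding inputs to $W_t$, and put $\delta=K^{-(t-1)/p}=\epsilon K^{1/p}$.

By Eq. (5), the network $N'$ formed by the first $t-1$ layers satisfies

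$$D_{N'}(\delta)\le\max\left\{1,\ \max_{k\ge1}(K/k)^{k(t-1)/p}\right\}\le\bar D.$$

Theorem 1, Lemma 1(a) and Eq. (6) therefore give, for every $s>0$,

$$\frac1{n^2}\sum_{a,b}e^{-s\|z_a-z_b\|^2/\delta^2}\ge\frac{e^{-2s}}{\bar D}.$$

For $t=1$ we have $\delta=1$, and this follows from Eq. (6) alone. Take $s=36K$. Then some index $a$ satisfies

$$n\le e^{72K}\bar D\sum_be^{-36K\|z_a-z_b\|^2/\delta^2}.\tag{7}$$

For an integer $u\ge1$, let $n_u$ be the number of indices $b$ with $\|z_b-z_a\|\le u\delta$. Apply Corollary 1 with $q=1$ to the one-layer network $W_t$, on the ball of radius $u\delta$, which contains the vectors $z_b-z_a$ for these indices. With $\theta=\epsilon/(2u\delta)=K^{-1/p}/(2u)$, we get $n_u\le4D_{W_t}(\theta)^2$. Moreover,

$$\log D_{W_t}(\theta)\le\sum_i\left(\frac{s_i(W_t)}\theta\right)^p\le(2u)^pK\le4u^2K.$$

Since $36(u-1)^2\ge9u^2$ for $u\ge2$, the sum in Eq. (7) is at most

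$$n_1+\sum_{u\ge2}n_ue^{-36K(u-1)^2}\le4e^{8K}+4\sum_{u\ge2}e^{-Ku^2}\le5e^{8K}.$$

Thus $n\le e^{82K}\bar D$.

Let $k$ attain the maximum in $\bar D$. Comparing it with $2k$ gives $2\log\frac K{2k}\le\log\frac Kk$, that is, $K\le4k$. Hence $n\le(Ck^{-t/p}/\epsilon)^k$. ∎

### 7.2 Proof of Theorem 3

The claim is trivial if $\alpha\ge R$, so assume $\alpha<R$ and let $\epsilon\in[\alpha,R]$. For $k\le2$ we have $(a_k/\epsilon)^k\le(a_1/\epsilon)^2$. For $k\ge3$ we have $(a_k/\epsilon)^k\le m(\alpha/\epsilon)^k\le m(\alpha/\epsilon)^3$. Therefore

$$P_N(\epsilon)\le P(\epsilon):=4(a_1/\epsilon)^2+4m(\alpha/\epsilon)^3,$$

and $P(2\epsilon)\le P(\epsilon)/4$.

*Reducing the output dimension.* Add the point $x_0=0$ to the sample, and fix $N\in\mathcal N$. The random matrix $\Pi$ of F2 satisfies $\mathbb E\|\Pi W_t\|_F^2=\|W_t\|_F^2$. By Markov's inequality, $\|\Pi W_t\|_F\le2\|W_t\|_F$ with probability at least $3/4$. So there is a choice of $\Pi$ which satisfies this bound and also preserves the distances among $N(x_0),\dots,N(x_m)$ up to a factor of $2$.

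Let $F=\Pi N$, and let $\mathcal F$ be the set of these maps, one for each $N$. Every $F\in\mathcal F$ has three properties.

1. Each of its $r$ coordinates lies in $2\mathcal N^\circ$.
2. For every head $g$, there is a $2$-Lipschitz function $\tilde g:\mathbb R^r\to\mathbb R$ with $\tilde g(0)=0$ such that $g\circ N=\tilde g\circ F$ on the sample. This follows from F1.
3. The set $S_F=\{F(x_0),\dots,F(x_m)\}$ lies in the ball of radius $2R$. For each $\epsilon\in[\alpha,R]$, it has a $2\epsilon$-net of size at most $P(\epsilon)$, namely the image of a maximal $\epsilon$-separated subset of the points $N(x_i)$.

*Covering the networks.* Cover each coordinate at scale $\epsilon/(2\sqrt r)$ using F3. The product of these covers is an $\epsilon/2$-cover of $\mathcal F$. From each of its balls that meets $\mathcal F$, pick one member of $\mathcal F$. This gives an $\epsilon$-cover $\mathcal F_\epsilon\subseteq\mathcal F$ with

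$$\log|\mathcal F_\epsilon|\le Cr^2m\,\hat{\mathcal G}_m(\mathcal N^\circ)^2/\epsilon^2.$$

Because the cover lies inside $\mathcal F$, its members also have property 3.

*Covering the heads.* Fix $\hat F\in\mathcal F_\epsilon$. Let $\epsilon_l=2^l\epsilon$, and let $L$ be the first index with $\epsilon_L>R$. For $l<L$, let $S_l$ be a $2\epsilon_l$-net of $S_{\hat F}$ of size at most $P(\epsilon_l)$. Put $S_L=\{0\}$, which is a $2\epsilon_L$-net.

Encode a $2$-Lipschitz function $\tilde g$ with $\tilde g(0)=0$ by the integers $\lfloor\tilde g(y)/\epsilon_l\rfloor$, for $y\in S_l$ and $0\le l\le L$. The integers at level $l$ confine the value of $\tilde g$ at each point of $S_{\hat F}$ to an interval of length $9\epsilon_l$. So given level $l+1$, each integer at level $l$ has at most $20$ possible values. Level $L$ is fixed. The logarithm of the number of codes is thus at most

$$\log(20)\sum_{l<L}P(\epsilon_l)\le4P(\epsilon).$$

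Choose one representative function for each code.

*Chaining.* Given $\tilde g\circ F$, first replace $F$ by a nearest $\hat F\in\mathcal F_\epsilon$, and then replace $\tilde g$ by its representative. These steps cost at most $2\epsilon$ and $9\epsilon$ in $\|\cdot\|_m$. Hence

$$\log\mathrm{Cov}(\mathrm{Lip}\circ\mathcal N,11\epsilon)\le4P(\epsilon)+Cr^2m\,\hat{\mathcal G}_m(\mathcal N^\circ)^2/\epsilon^2.$$

By F5 with $\beta=11\alpha$,

$$\hat{\mathcal R}_m(\mathrm{Lip}\circ\mathcal N)\le C\alpha+C\int_\alpha^R\left(\frac{a_1}{\sqrt m\,\epsilon}+\Big(\frac\alpha\epsilon\Big)^{3/2}+\frac{r\,\hat{\mathcal G}_m(\mathcal N^\circ)}\epsilon\right)d\epsilon.$$

Since $R/\alpha\le\sqrt m$ and $r\le C\log m$, the theorem follows. ∎

### 7.3 Proof of Theorem 4

Rescale so that $B=1$, and take $R=V_1$. Set

$$\beta=\max\{\Psi,V_1/\sqrt m\},\qquad q=\log(eV_1/\beta)\ge1,\qquad a_k=2e\sqrt q\,V_k.$$

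The quantity $\alpha$ of Theorem 3 then equals $2e\sqrt q\beta$.

For $\epsilon\in[\alpha,R]$, put $\delta=\epsilon/(2\sqrt q)$. Then $\delta\ge\beta$, so $(V_k/\delta)^{1/q}\le e$ for all $k$. By Corollary 1,

$$P_N(\epsilon)\le4\sup_{k\ge0}(V_k/\delta)^{k(1+1/q)}\le4\sup_{k\ge1}(a_k/\epsilon)^k,$$

where the term $k=0$ can be dropped because $a_1\ge\epsilon$. Now apply Theorem 3, and use $q\le\log(eV_1/\Psi)$ and $q\le1+\frac12\log m$. ∎

### 7.4 Proof of Lemma 2

The argument is a variant of the Gaussian chain rule of Maurer (2016), arranged so that the multiplicative constant is close to $1$.

Let $\mathcal L$ be the set of $1$-Lipschitz functions on $[-1,1]$ that vanish at $0$. Define

$$\mathcal H_1=\{x\mapsto w^\top x:\|w\|\le1\},\qquad\mathcal H_{j+1}=\mathrm{conv}(\mathcal L\circ\mathcal H_j).$$

All these functions take values in $[-1,1]$.

We first show by induction that every normalized real-valued network of depth $j$ lies in $\mathcal H_j$. A network of depth $j+1$ has the form $\sum_aw_a\sigma_a(\rho_af_a)$. Here the $\rho_a$ are the nonzero row norms of $W_j$, and the $f_a$ are normalized real-valued networks of depth $j$. This sum equals $\sum_a|w_a|\rho_a\,\phi_a(f_a)$, where $\phi_a=\pm\sigma_a(\rho_a\,\cdot)/\rho_a\in\mathcal L$. By Cauchy–Schwarz, $\sum_a|w_a|\rho_a\le1$. Since $0\in\mathcal L$, the network lies in $\mathcal H_{j+1}$.

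Next we build a Gaussian process on $\mathcal L$. For each $l\ge1$, the set $\mathcal L$ has a $2^{-l}$-net in the uniform norm of size $\exp(C2^l)$ (Kolmogorov and Tikhomirov, 1959). Let $\pi_l(\phi)$ be a nearest net point to $\phi$. Attach an independent standard Gaussian $\zeta_{l,\psi}$ to each net point $\psi$ at each level $l$, and define

$$Y_\phi=\sum_{l\ge1}2^{-l}\zeta_{l,\pi_l(\phi)}.$$

Then $\mathbb E\sup_\phi Y_\phi\le\sum_l2^{-l}\sqrt{C2^l}\le C$.

Suppose that $\Delta=\|\phi-\phi'\|_\infty\in(0,2]$, and let $l\ge1$ be the first level with $2^{1-l}<\Delta$. Then $\pi_l(\phi)\ne\pi_l(\phi')$ and $2^{-l}\ge\Delta/4$. So $\mathbb E(Y_\phi-Y_{\phi'})^2\ge\Delta^2/8$. For $f,f'\in\mathcal H_j$ it follows that

$$\|\phi\circ f-\phi'\circ f'\|_m^2\le\big(\|f-f'\|_m+\Delta\big)^2\le\Big(1+\frac1t\Big)\|f-f'\|_m^2+8(1+t)\,\mathbb E(Y_\phi-Y_{\phi'})^2.$$

Let $G_f=m^{-1/2}\sum_i\xi_if(x_i)$, with standard Gaussians $\xi_i$ independent of $Y$, and let $\omega_j=\mathbb E\sup_{f\in\mathcal H_j}G_f$. Apply F4 to the processes $G_{\phi\circ f}$ and $\sqrt{1+1/t}\,G_f+\sqrt{8(1+t)}\,Y_\phi$. Since taking convex hulls does not change the supremum,

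$$\omega_{j+1}\le\sqrt{1+1/t}\;\omega_j+C\sqrt t.$$

As $\omega_1\le1$, we conclude that $\sqrt m\,\hat{\mathcal G}_m(\mathcal H_t)=\omega_t\le Ct^{3/2}$. ∎

### 7.5 Proof of Theorem 5

Normalize so that $B=M=1$, and write $\mathcal N_t=\mathcal N_{t,p}(1)$. Let $t_0=\lceil\log m\rceil$.

Suppose first that $t\le t_0$. By Theorem 2, the hypothesis of Theorem 3 holds with $R=1$ and $a_k=Ck^{-t/p}$. Since $\|W\|_F\le\|W\|_p$, Lemma 2 gives $\hat{\mathcal G}_m(\mathcal N_t^\circ)\le C\log^{3/2}(m)/\sqrt m$. This proves the upper bound.

If $t>t_0$, the layers after $t_0$ are $1$-Lipschitz and can be absorbed into the head. So $\mathrm{Lip}\circ\mathcal N_t\subseteq\mathrm{Lip}\circ\mathcal N_{t_0}$. At depth $t_0$ we have $\chi\le m^{-1/2}$. This is clear for the terms $k\le2$, and for $k\ge3$ it follows from $k^{-t_0/p}\le e^{-t_0/2}$. The upper bound follows again.

For the lower bound, apply Theorem 6 to the ReLU networks in $\mathcal N_t$. The choice $W_j=k^{-1/p}I_k$ shows that $V_k\ge k^{-t/p}$. ∎

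### 7.6 Proofs of Corollaries 2, 3 and 4

*Corollary 2.* We have $\chi_t(m)\le m^{-1/2}$ if and only if

$$t\ge\log(m)\cdot\max_{k\ge3}\frac{1-2/k}{\log k}.$$

The derivative of the fraction has the sign of $2\log k-k+2$, which is positive on $[3,5]$ and negative on $[6,\infty)$. The value at $k=5$ exceeds the value at $k=6$, because $6^9>5^{10}$. So the threshold is $\frac{3\log m}{5\log5}=t^*$.

The networks in (a) lie in $\mathrm{Lip}\circ\mathcal N_{t,2}(M)$. For deeper networks, move the factor $\prod_{j>t}\|W_j\|$ into $W_t$ and treat the later layers as the head. For shallower ones, append $1\times1$ identity layers. Part (a) now follows from Theorem 5.

For (b), use the term $k=5$ in the lower bound, together with $5^{-t^*/2}=m^{-3/10}$. ∎

*Corollary 3.* For any $b>0$, the inequality $\chi_t(m)\le1/b$ is equivalent to $m\ge\max_k(bk^{-t/2})^k$. With Theorem 5, this gives the two bounds on $m(\epsilon)$.

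Writing $K=b^{2/t}$, the logarithm of this maximum is $\frac t2\max_kk\log(K/k)$, which is at most $tK/(2e)$. If $K\ge e$, the choice $k=\lfloor K/e\rfloor$ shows that it is at least $tK/(4e)$. Replacing $b=\kappa$ by a constant multiple changes $K$ by at most a constant factor. Finally, $\log\kappa\le t\kappa^{2/t}$, so the polynomial term does not affect the order of $\log m(\epsilon)$. ∎

*Corollary 4.* We use the bound of Bartlett et al. in the form stated by Golowich et al. (2018, Theorem 6). Real-valued depth-$t$ networks with these spectral and $(2,1)$-norm constraints have

$$\hat{\mathcal R}_m\le\frac{CBL\,t^{3/2}\log(h)\log(m)\prod_{j\le t}M(j)}{\sqrt m}.\tag{8}$$

Let $t_0=\lceil2\log(Qm)\rceil$. If $d\le2t_0$, Eq. (8) suffices.

Otherwise, some $t\in(t_0,2t_0]$ has $M_F(t)/M(t)\le Q^{1/t_0}\le e$. Let $\mathcal N$ consist of the first $t$ layers, and put $\Lambda=\prod_{j\le t}M(j)$. By Eq. (5), $V_k\le\Lambda\min\{1,Qk^{-t/2}\}$. Hence $V_1/m\le\Psi\le\Lambda/\sqrt m$.

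Eq. (8) applies to $\mathcal N^\circ$ with $M(t)$ replaced by $eM(t)$, and we always have $\hat{\mathcal G}_m\le C\sqrt{\log m}\,\hat{\mathcal R}_m$. Apply Theorem 4, and multiply by the Lipschitz constant $\prod_{j>t}M(j)$ of the remaining layers. ∎

### 7.7 Proof of Theorem 6

It suffices to prove the two terms of the bound separately.

Choose $k$ and a network in $\mathcal N$ with $v_km^{-1/k}\ge\Psi/2$. Replace each matrix by the diagonal matrix of its ordered singular values, padded with zeros to a common size. The new network is still in $\mathcal N$, and it is linear on nonnegative inputs. Its range therefore contains the nonnegative part $\mathcal E$ of the $k$-dimensional ellipsoid with semi-axes $B\lambda_1,\dots,B\lambda_k$. This set has the volume of a ball of radius $Bv_k/2$.

Set

$$\delta=\tfrac12Bv_k(2m+1)^{-1/k}\ge B\Psi/12.$$

Take a maximal $\delta$-separated subset of $\mathcal E$ containing $0$. Balls of radius $\delta$ around its points cover $\mathcal E$, so by comparing volumes it has at least $2m$ nonzero points. Choose inputs mapped to $2m$ of them. By F1, every assignment of values $\pm\delta/2$ to these points extends to a head. Using $m$ of the inputs as the sample gives $\mathcal R_m\ge\delta/2$.

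For the learning problem, draw inputs uniformly from the $2m$ points, and label them by a uniformly random assignment of $\pm\delta/2$. Some predictor in the class has zero risk. A test point is missing from the training set with probability at least $1/2$, and then any prediction has expected loss at least $\delta/2$. So for some assignment, the expected excess risk is at least $\delta/4$.

For the second term, choose a diagonal network as above with $\lambda_1\ge V_1/2$. Let all inputs equal $B$ times the first basis vector, and use the two heads $z\mapsto\pm z_1$. The Rademacher complexity is at least $B\lambda_1\mathbb E|\sum_i\varepsilon_i|/m\ge cBV_1/\sqrt m$.

For learning, use labels $\pm B\lambda_1$ whose sign has mean $b=\pm c/\sqrt m$. A prediction $yB\lambda_1$ has excess risk at least $B\lambda_1|b|$ whenever $yb\le0$. By Pinsker's inequality, the two laws of the sample have total variation distance at most $1/2$ if $c$ is small. So for one of the two signs of $b$, the event $yb\le0$ has probability at least $1/4$.

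Finally, each construction uses one network $N$ and finitely many heads $g_1,\dots,g_J$. Embed the output space of $N$ as $J$ mutually orthogonal subspaces of a larger space. Composing $W_t$ with any of these embeddings keeps the network in $\mathcal N$. On the $a$-th subspace, define $g=g_a/\sqrt2$. For $z,z'$ in different subspaces,

$$|g(z)-g(z')|\le\frac{\|z\|+\|z'\|}{\sqrt2}\le\|z-z'\|.$$

By F1, $g$ extends to a single head, and $g\circ\mathcal N$ contains every function $(g_a\circ N)/\sqrt2$. Dividing the labels by $\sqrt2$ gives the same bounds for this head. ∎

### 7.8 Proof of Proposition 1

Apply Corollary 1 with $q=\log n$ and $\delta=\gamma n^{-1/k}/(2\sqrt q)$. This gives $2D_N(\delta)\ge n^{q/(q+1)}\ge n/e$, so $D_N(\delta)\ge n/6>1$. Since $\lambda_{k+1}=0$, some $l\in\{1,\dots,k\}$ satisfies

$$v_l\ge n^{1/l-1/k}/A.$$

Let $T$ be the left side of the claimed inequality.

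If $l=k$, the inequality $(s-1)^2\le s^2-1-2\log s$ gives

$$T\le\sum_j\|W_j\|_F^2-kt-2k\log v_k\le E.$$

If $l<k$, put $\nu=k/l\ge1+1/k$. The assumption on $t$ gives $\log v_l\ge(\nu-1)t/2-\log A$. Sum the inequality $s^2\ge\nu(1-\log\nu+2\log s)$ over the top $l$ singular values of all layers, to get

$$\sum_j\|W_j\|_F^2\ge kt(1-\log\nu)+2k\log v_l\ge kt(\nu-\log\nu)-2k\log A.$$

Thus $E\ge kt(\nu-1-\log\nu)\ge ct/k$. It follows that $T\le\sum_j\|W_j\|_F^2+kt\le E+2kt\le Ck^2E$. ∎

## References

- G. Aishwarya, I. Alam, D. Li, S. Myroshnychenko and O. Zatarain-Vera. Entropic exercises around the Kneser–Poulsen conjecture. *Mathematika*, 2023.
- P. Bartlett, D. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.
- A. Daniely and E. Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. arXiv:2211.09634, 2022.
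- A. Douady and J. Oesterlé. Dimension de Hausdorff des attracteurs. *C. R. Acad. Sci. Paris*, 1980.
- R. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 1969.
- K. Falconer. The Hausdorff dimension of self-affine fractals. *Math. Proc. Cambridge Philos. Soc.*, 1988.
- N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018. Numbering follows arXiv:1712.06541.
- Y. Gordon, H. König and C. Schütt. Geometric and probabilistic estimates for entropy and approximation numbers of operators. *J. Approx. Theory*, 1987.
- A. Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. *ICLR*, 2023a.
- A. Jacot. Bottleneck structure in learned features: low-dimension vs regularity tradeoff. *NeurIPS*, 2023b.
- R. Kaufman. A singular map of a cube onto a square. *J. Differential Geom.*, 1979.
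- A. Kolmogorov and V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.
- R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475, 2023.
- A. Maurer. A chain rule for the expected suprema of Gaussian processes. *Theoret. Comput. Sci.*, 2016.
- J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. Preprint, 2023.
- B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.
- J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 2022.
- M. Sellke. On size-independent sample complexity of ReLU networks. arXiv:2306.01992, 2023.
- O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
- G. Vardi, O. Shamir and N. Srebro. The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233, 2022.
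- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
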